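# Label-Only Sphere Fitting via Tempered Boundary Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

Label-only model inversion by boundary repulsion searches for the largest sphere that fits into a target class. It declares that a sphere fits when a few random points on it receive the target label. We ask whether labels can efficiently decide that a sphere really fits. For general convex classes this is known to take exponentially many queries. We show that for a linear classifier with $m+1$ classes in dimension $d$, it can be decided to relative accuracy $\varepsilon$ with $m\cdot\mathrm{poly}(d,\log(1/\varepsilon))$ queries and operations. The algorithm is a tempered random walk on directions, analyzed as an electrical network. Its query count is optimal for every accuracy, dimension and number of classes, up to a factor $\mathrm{poly}(d,\log(1/\varepsilon))$. Both adaptivity and the Euclidean shape are necessary. With only $O(d)$ classes, accurate nonadaptive tests need exponentially many queries, and among $\ell_p$ balls only $p=1$ and $p=2$ admit polynomial tests.

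## 1. Introduction

A classifier trained on private data can reveal that data to anyone who queries it. Model inversion (MI) attacks exploit this by constructing a representative input of a chosen class [2, 3]. Kahla, Chen, Just and Jia [1] showed that predicted labels suffice in practice. Their attack, BREP-MI, moves the center of a sphere away from wrongly labeled samples, and enlarges the sphere whenever all samples receive the target label. The final center is interpreted as the point farthest from the decision boundary.

This interpretation depends on a step that [1] does not analyze: deciding that the sphere fits. In high dimension, a boundary at half the radius cuts off an exponentially small part of the sphere, so random samples miss it. One might instead recover all facets of the class and measure their distances. That also fails: identifying which corner has been cut from a cube takes $\Omega(2^d)$ queries, although the body has only $2d+1$ facets.

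We therefore ask: *how many labels are needed to decide whether a sphere fits into a class with $m$ facets, and does it matter that the shape is a sphere?*

The difficulty is that distant facets can screen a nearby one. Our algorithm runs a random walk that favors directions in which the class ends early. If the nearby facet were alone, the walk would find it quickly. Other facets only increase the weights of the walk, so they cannot increase the effective resistance between the start and the goal. They can only add mass in which the walk loses time, and that mass can be bounded sharply.

The paper makes three contributions. **(1)** We give a fit test whose cost is at most linear in $m$, up to factors polynomial in $d$ and the number of bits of accuracy. It also finds the point farthest from the boundary in polynomial time. **(2)** We determine the query complexity of adaptive and of nonadaptive tests, and show an exponential gap between them. **(3)** We show that no polynomial test exists for $\ell_p$ balls with $p\notin\{1,2\}$, even for coarse accuracy.

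## 2. Related Work

**Label-Only Attacks.** The analysis in [1] concerns the direction of a single update. Decision-based evasion attacks [6, 7] search locally for a nearby wrong label, with no guarantee of finding the nearest of many facets. Lowd and Meek [4] gave global guarantees for a binary linear classifier. Nelson et al. [5] treated general convex classes. They showed that an $\ell_1$ ball can be tested through its $2d$ vertices, while the Euclidean problem can need exponentially many queries.

**Other Oracle Problems.** Brieden et al. [8] showed that $\Theta(\sqrt{d/\log d})$ is the best polynomial-time approximation factor for the inradius, and for norm maximization, of a convex body given by an oracle. The case $m=\infty$ of our bounds essentially recovers the Euclidean results of [5, 8]. The new content is the case of finite $m$, for which we know of no earlier test polynomial in $m$, $d$ and $1/\varepsilon$. A related problem is to recover $m$ points of the sphere from nearest-neighbor queries. The bounds in [9, 10] for that problem are exponential in $d$ when $m\ge d$.

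**Techniques.** We use simulated tempering [11] and the classical bound on hitting times by mass and flow energy [12]. Our flow follows a Gaussian observation process, as in stochastic localization [13]. Finite differences at a randomly perturbed point come from [14]. Hiding a random cap is the standard lower-bound method [5, 8].

## 3. Threat Model

**Attack goal.** Let $K\subseteq\mathbb R^d$, with $d\ge4$, be the set of points that receive the target label. The *depth* of $z$ is $\Delta(z)=\operatorname{dist}(z,\mathbb R^d\setminus K)$. Fix $\rho\in(0,1)$ and put $\varepsilon=1-\rho$. A *$\rho$-test* receives a center $z$ and a radius $R$. With probability at least $2/3$, it must answer "fits" if $\Delta(z)\ge R$, and "does not fit" if $\Delta(z)\le\rho R$. A *witness* is a point of the closed ball $B(z,R)$ outside $K$.

**Target models.** The class $K$ is an intersection of at most $m$ closed halfspaces. This covers linear classifiers with $m+1$ classes, with ties resolved in favor of the target. The value $m=\infty$ allows every closed convex set.

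**Model knowledge.** The attacker knows $m$ and may query any point. Our algorithms use only whether the point lies in $K$. Our lower bounds hold even if the full predicted label is returned. A test is *nonadaptive* if it chooses all queries before seeing any answer. Running time counts real arithmetic operations, elementary functions and random samples.

## 4. Algorithm Design

We first express the test in terms of the gauge of the class, then describe the walk and state its guarantee.

### 4.1. Problem Formulation

Translate and scale so that $z=0$ and $R=1/\rho$. Query the points $\pm e_i$. Any of them outside $K$ is a witness. Otherwise $B(0,d^{-1/2})\subseteq K$, and the gauge
$$h(g)=\inf\{t>0: g/t\in K\}$$
is convex, positively homogeneous and $\sqrt d$-Lipschitz. At each point $g$ of differentiability,
$$h(g)=\nabla h(g)\cdot g,\qquad h(x)\ge\nabla h(g)\cdot x\quad\text{for all }x. \tag{1}$$
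Hence a gradient $a$ with $|a|>\rho$ gives the witness $a/(\rho|a|)$. The task is to find a long gradient.

Labels give access to $h$. For a precision $\delta$, bisect $[0,\sqrt d\,|g|]$ down to length $\delta^2$ and call the upper endpoint $\hat h(g)$. This is a deterministic function with $h\le\hat h\le h+\delta^2$. We estimate the gradient by
$$\hat a_i(g)=\frac{\hat h(g+\delta e_i)-\hat h(g)}{\delta}. \tag{2}$$

The cost of the search is governed by
$$\Lambda=\Lambda(\rho,m)=\big(1-\rho^2+\rho^2m^{-1/k}\big)^{-k},\qquad k=\frac{d-1}{2}.$$
Directly from this formula,
$$\Lambda\le\min\{m,(1-\rho^2)^{-k}\},\qquad \Lambda(\rho,cm)\le c\,\Lambda(\rho,m)\quad(c\ge1). \tag{3}$$

### 4.2. Tempered Boundary Walk Algorithm

Set
$$J=\Big\lceil d\ln\frac{32d}{\varepsilon^2}\Big\rceil,\quad v_j=\Big(1-\frac1d\Big)^j,\quad n=\big\lceil5000\sqrt d\,(J+1)^2\Lambda\big\rceil,\quad \delta=\frac{\varepsilon v_J}{160d^3n}.$$
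The states are a root $o$ and the pairs $(j,g)$ with $0\le j\le J$ and $g\in\mathbb R^d$. The pair $(j,g)$ has weight
$$w_j(g)=(2\pi v_j)^{-d/2}\exp\Big(-\frac{|g|^2-2\hat h(g)+1}{2v_j}\Big).$$
If $\hat h(g)$ were $\theta\cdot g$ for a unit vector $\theta$, this would be the density of $N(\theta,v_jI)$. Higher levels would then concentrate around the normal $\theta$.

Let $\varphi$ be the standard Gaussian density. At each step the walk chooses "up" or "down" with equal probability.

- Between levels $j$ and $j'=j\pm1$, it proposes $g'\sim N(g,|v_j-v_{j'}|I)$. It moves to $(j',g')$ with probability $\min\{1,w_{j'}(g')/w_j(g)\}$.
- Going up from $o$, it proposes $g'\sim N(0,I)$. It moves to $(0,g')$ with probability $\min\{1,w_0(g')/\varphi(g')\}$.
- Going down from $(0,g)$, it moves to $o$ with probability $\min\{1,\varphi(g)/w_0(g)\}$.

In all other cases it stays where it is.

> **Algorithm 1: Tempered Boundary Walk**
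>
> 1. Query the points $\pm e_i$ and return any that lies outside $K$.
> 2. Run the walk from $o$ for $n$ steps. For each proposed vector $g'$:
>    - If $|g'|>20n\sqrt d$, go to step 3.
>    - Compute $\hat a=\hat a(g')$. If $\hat a\ne0$, query $\hat a/(\rho|\hat a|)$ and return it if it lies outside $K$.
> 3. Answer "fits".

### 4.3. Test Justification

**Theorem 1.** *If $\Delta(z)\ge R$, Algorithm 1 always answers "fits". If $\Delta(z)\le\rho R$, it returns a witness with probability at least $2/3$. It makes*
$$O\big(d^{7/2}\,\Lambda\,\log^3(d\Lambda/\varepsilon)\big)$$
*queries, with $O(d)$ operations per query.*

By (3), the cost is at most $m\cdot\mathrm{poly}(d,\log(1/\varepsilon))$. No assumption is made on the sizes of the facets or the angles between them. Combining the test with the ellipsoid method attains the stated objective of BREP-MI.

**Corollary 1.** *Suppose $B(0,1)\subseteq K\subseteq B(0,D)$, with $D$ known and $m$ finite. For $\varepsilon\in(0,1)$, a point of depth at least $\max_z\Delta(z)-\varepsilon$ can be found with probability at least $2/3$, using $m\cdot\mathrm{poly}(d,\log(D/\varepsilon))$ queries and operations.*

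Both proofs are in Appendix A.

Theorem 1 also has a polar form. For a polytope $V$ with $m$ vertices, take $K=\{x:\max_{a\in V}a\cdot x\le1\}$, so that $\Delta(0)=1/\max_{a\in V}|a|$. Optimizing along the $2d$ coordinate directions locates this value within a factor $\sqrt d$, and bisection refines it. Thus $m\cdot\mathrm{poly}(d,\log(1/\varepsilon))$ linear optimizations maximize the Euclidean norm over $V$ to relative accuracy $\varepsilon$, without enumerating the vertices.

## 5. Evaluation

The evaluation is theoretical and addresses three questions. (1) Can any test use substantially fewer queries? (2) How does the sampling test of BREP-MI compare? (3) Can the sphere be replaced by other shapes? The proofs are in Appendix B.

**Limited Query Budget.** The factor $\Lambda$ is necessary.

**Theorem 2.** *Every $\rho$-test makes at least $\Lambda(\rho,m)/(3600d^2)$ queries in the worst case.*

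So the query complexity equals $\Lambda$ up to $\mathrm{poly}(d,\log(1/\varepsilon))$, uniformly in $\rho$, $m$ and $d$.

**Comparison with Sphere Sampling.** Define
$$\Gamma(\rho,m)=\Big(\frac{1-\rho^2m^{-1/k}}{1-\rho^2}\Big)^{k}.$$

**Theorem 3.** *Let $m$ be finite.*

*(a) There is a $\rho$-test that samples at most $6\sqrt d\,\Gamma(\rho,9\sqrt d\,m)$ uniform points on one sphere about $z$, and answers "fits" exactly when all of them lie in $K$.*

*(b) If $m>2400d^2$, every nonadaptive $\rho$-test needs at least $\frac23\Gamma\big(\rho,m/(2400d^2)\big)$ queries.*

*(c) If $m\ge2d-1$, every nonadaptive $\rho$-test needs at least $\frac23\big(1+\frac{\rho^2}{(1-\rho^2)(d-1)}\big)^k$ queries.*

The rule in (a) is the rule of BREP-MI, applied at a suitably enlarged radius. It is optimal among nonadaptive tests, up to polynomial factors in $d$ in the query count and in $m$. Adaptive tests do much better:

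| Best test | Fixed $\rho$, $\ \log d\ll\log m\ll d$ | $m=2d$, $\ \rho^2=1-1/d$ |
|---|---|---|
| Nonadaptive | $m^{\rho^2/(1-\rho^2)+o(1)}$ | $2^{\Omega(d)}$ |
| Adaptive | $m^{\rho^2+o(1)}$ | $\mathrm{poly}(d)$ |

**Effect of the Shape.** Now measure depth in the $\ell_p$ norm.

**Theorem 4.** *For each $p\in(1,\infty]$ with $p\neq2$, there is $c>0$ with the following property. For all large $d$ and $m=4d+1$, every $d^{-c}$-test for $\ell_p$ depth needs at least $\exp(d^c)$ queries.*

Together with [5] and Theorem 1, this settles the question for every $p\ge1$: tests with $\mathrm{poly}(m,d)$ queries and constant accuracy exist exactly when $p\in\{1,2\}$.

## 6. Conclusion

For linear classifiers, hard labels decide in polynomial time whether a sphere fits into a class, and they locate the deepest point of the class to any precision. The optimal number of queries has a closed form. Neither nonadaptive sampling nor the other curved $\ell_p$ balls allow such a guarantee. These results concern convex classes and make no claim about deep networks or about the visual quality of reconstructions. The best power of $d$ in Theorem 1 remains open.

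## Appendix A. Bounding the Cost of the Walk

Let $\sigma$ be the uniform probability measure on $S^{d-1}$, and let $C(t)=\sigma\{u:u_1>t\}$. We use the standard estimates
$$\frac{(1-t^2)^k}{3\sqrt d}\le C(t)\le\frac{(1-t^2)^k}{2}\qquad(0\le t\le1). \tag{4}$$
They compare the cap with its flat base and with the hemisphere over that base.

### A.1. Mass of the Distant Facets

**Lemma 1.** *Let $A\subseteq B(0,\rho)$ be nonempty with at most $m$ elements, and let $h_A(g)=\sup_{a\in A}a\cdot g$. For every $v>0$,*
$$\int(2\pi v)^{-d/2}\exp\Big(-\frac{|g|^2-2h_A(g)+1}{2v}\Big)dg\le3\sqrt d\,\Lambda(\rho,m).$$

*Proof.* We first show that, for all real $t$,
$$\sigma\{h_A>t\}\le3\sqrt d\,\Lambda\,C(t). \tag{5}$$
For $t<0$ the right side exceeds $1$, and for $t\ge\rho$ the left side is $0$. Let $t=\rho x$ with $0\le x<1$, and put $y=\sigma\{h_A>t\}^{1/k}\le1$. A union bound and (4) give $m^{-1/k}y\le1-x^2$, which also holds for $m=\infty$. Therefore
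$$(1-\rho^2+\rho^2m^{-1/k})\,y\le1-\rho^2+\rho^2(1-x^2)=1-t^2.$$
Raising this to the power $k$ and applying (4) proves (5).

In polar coordinates, the integral in the lemma is $\int F(h_A(u))\,d\sigma(u)$, where
$$F(t)=|S^{d-1}|\,(2\pi v)^{-d/2}\int_0^\infty r^{d-1}e^{-(r^2-2rt+1)/(2v)}dr$$
is positive, continuous and increasing. By (5) and the layer-cake formula, the integral is at most $3\sqrt d\,\Lambda\int F(u_1)\,d\sigma(u)$. The last integral is the total mass of $N(e_1,vI)$, which is $1$. ∎

Let $\mu$ be the measure on states with $\mu(\{o\})=1$ and density $w_j$ on level $j$. It is finite because $\hat h$ grows at most linearly. Put $\rho_1=\rho+\varepsilon/(2d)$. Call $g$ *good* if $h$ is differentiable at $g$ and $|\nabla h(g)|>\rho_1$. Let $G$ be the set of states $(j,g)$ with $g$ good.

**Lemma 2.** $\mu(G^c)\le25\sqrt d\,(J+1)\Lambda$.

*Proof.* Let $A$ be the set of gradients of $h$ with norm at most $\rho_1$. For finite $m$, the gauge is the maximum of $0$ and at most $m$ linear functions, so $|A|\le m+1$. If $A$ is empty, then $\mu(G^c)=1$.

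Otherwise, (1) gives $\hat h(g)\le h_A(g)+\delta^2$ for almost every $g$ that is not good. Since $e^{\delta^2/v_J}\le2$, Lemma 1 bounds the contribution of each level by $6\sqrt d\,\Lambda(\rho_1,m+1)$.

The quantity $1-\rho^2+\rho^2m^{-1/k}$ is at least $\varepsilon$, and replacing $\rho$ by $\rho_1$ lowers it by at most $\varepsilon/d$. Together with (3), this gives
$$\Lambda(\rho_1,m+1)\le2(1-1/d)^{-k}\Lambda\le4\Lambda.$$
Sum over the levels and add the root. ∎

### A.2. Hitting Time

**Lemma 3.** *Suppose $\Delta(0)\le1$. Let $\tau$ be the first time that the walk, run without stopping, visits $G$. Then $\mathbb E_o\tau\le40(J+1)\,\mu(G^c)$.*

*Proof.* The walk $(X_t)$ is reversible with respect to $\mu$. Its conductance density between $o$ and $(0,g)$ is $\frac12\min\{\varphi(g),w_0(g)\}$. Between $(j,g)$ and $(j+1,g')$ it is
$$\tfrac12\min\{w_j(g),w_{j+1}(g')\}\,b_j(g-g'),$$
where $b_j$ is the density of $N(0,(v_j/d)I)$. For bounded $u$, let $\mathcal E(u)$ be the integral of $(u(x)-u(y))^2$ against these conductances, counting each edge once. By reversibility, $\mathcal E(u)=\int u\,(u-Pu)\,d\mu$, where $P$ is the transition operator.

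*Step 1: reduction to an energy bound.* Let $u(x)$ be the probability that the walk from $x$ reaches $o$ without first visiting $G$. Then $u(o)=1$, $u=0$ on $G$, and $u=Pu$ elsewhere. So $q:=\mathcal E(u)=1-Pu(o)$. The expected number of visits to $o$ before $\tau$ is $1/q$.

Write $\tau_o$ and $\tau_o^+$ for the hitting and return times of $o$. Reversing paths gives
$$\mathbb P_o(X_t\in G^c,\ \tau_o^+>t)=\int_{G^c}\mathbb P_x(\tau_o=t)\,d\mu(x).$$
Summing over $t\ge0$ shows that one excursion from $o$ spends expected time at most $\mu(G^c)$ in $G^c$. Every time before $\tau$ is spent in $G^c$, during an excursion that starts before $\tau$. The strong Markov property gives $\mathbb E_o\tau\le\mu(G^c)/q$. It remains to bound $q$ from below.

*Step 2: a random path toward the nearby facet.* Since $\Delta(0)\le1$, there is a unit vector $\theta$ with $K\subseteq\{x:\theta\cdot x\le1\}$. Hence $\hat h(g)\ge h(g)\ge\theta\cdot g$ for all $g$. It follows that
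$$w_j\ge\psi_j, \tag{6}$$
where $\psi_j$ is the density of $N(\theta,v_jI)$.

Draw $Y_J\sim\psi_J$. For $j=J-1,\dots,0$, obtain $Y_j$ by adding to $Y_{j+1}$ independent noise with density $b_j$. Then $Y_j\sim\psi_j$.

Since $\mathbb E|Y_J-\theta|^2=dv_J\le\varepsilon^2/32$, we have $|Y_J-\theta|\le\varepsilon/4$ with probability at least $1/2$. On that event, almost surely,
$$|\nabla h(Y_J)|\ge\frac{h(Y_J)}{|Y_J|}\ge\frac{1-\varepsilon/4}{1+\varepsilon/4}>1-\frac\varepsilon2>\rho_1.$$
Thus $\mathbb E\,u(J,Y_J)\le1/2$, and telescoping gives
$$\frac12\le\mathbb E\big[u(o)-u(0,Y_0)\big]+\sum_{j<J}\mathbb E\big[u(j,Y_j)-u(j+1,Y_{j+1})\big]. \tag{7}$$

*Step 3: energy of the path.* The pair $(Y_j,Y_{j+1})$ has density $\psi_{j+1}(g')b_j(g-g')$. Apply Cauchy–Schwarz to (7), weighting by the conductances. This gives $1/4\le q\,\mathcal R$, where
$$\mathcal R=\int\frac{2\psi_0^2}{\min\{\varphi,w_0\}}+\sum_{j<J}\iint\frac{2\psi_{j+1}(g')^2\,b_j(g-g')}{\min\{w_j(g),w_{j+1}(g')\}}\,dg\,dg'.$$
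By (6),
$$\mathcal R\le2\Big(1+\int\frac{\psi_0^2}{\varphi}\Big)+2\sum_{j<J}\Big(1+\mathbb E\frac{\psi_{j+1}(Y_{j+1})}{\psi_j(Y_j)}\Big).$$
The first integral equals $e^{|\theta|^2}=e$. For the expectation, center at $\theta$ and rescale so that $v_j=1$. With $\gamma=1/d$ and a standard normal $W$, use in each coordinate the identity
$$\mathbb E\,e^{(y+\sqrt\gamma W)^2/2}=(1-\gamma)^{-1/2}e^{y^2/(2(1-\gamma))}.$$
Each coordinate contributes a factor $(1-\gamma)^{-1}$, so the expectation is $(1-1/d)^{-d}\le4$. Hence $\mathcal R\le10(J+1)$ and $q\ge1/(40(J+1))$. ∎

### A.3. Estimated Gradient

**Lemma 4.** *If $g\sim N(y,s^2I)$ with $0<s\le1$, then $\mathbb E|\hat a(g)-\nabla h(g)|\le2d^{3/2}\delta/s$.*

*Proof.* By convexity, the exact difference quotient in coordinate $i$ lies almost surely between $\partial_ih(g)$ and $\partial_ih(g+\delta e_i)$. The laws of $g$ and $g+\delta e_i$ have total variation distance at most $\delta/(2s)$, and $|\partial_ih|\le\sqrt d$. So the expected gap is at most $\sqrt d\,\delta/s$. Replacing $h$ by $\hat h$ changes the quotient by at most $\delta$. Sum over the coordinates. ∎

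### A.4. Proof of Theorem 1

Every returned point is a verified witness, which proves the first claim.

Suppose that $\Delta(0)\le1$ and step 1 finds no witness. We exclude three events.

1. *The walk does not reach $G$ within $n$ steps.* Lemmas 2 and 3 give $\mathbb E_o\tau\le1000\sqrt d\,(J+1)^2\Lambda$, so this has probability at most $1/5$.
2. *One of the first $n$ steps proposes a vector of norm above $20n\sqrt d$.* Every such norm is bounded by the total length of at most $n$ Gaussian increments, each of mean length at most $\sqrt d$. The probability is at most $1/20$.
3. *One of these proposals has $|\hat a-\nabla h|>\varepsilon/(4d)$.* Given the past, each proposal is Gaussian with $\sqrt{v_J/d}\le s\le1$. Lemma 4 and a union bound give probability at most $8nd^3\delta/(\varepsilon\sqrt{v_J})\le1/20$.

With probability at least $0.7$, none of them occurs. Then, unless it has already returned a witness, the algorithm examines a good proposal $g'$. For $a=\nabla h(g')$ we have $\hat a\neq0$ and
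$$\frac{a\cdot\hat a}{|\hat a|}\ge|a|-2|\hat a-a|>\rho.$$
By (1), the point $\hat a/(\rho|\hat a|)$ lies outside $K$.

Each step evaluates $\hat h$ at no more than $d+1$ new points, all of norm $O(n\sqrt d)$. Since $v_J\ge4^{-J/d}$, each evaluation takes $O(\log(nd/\delta))=O(\log(d\Lambda/\varepsilon))$ queries. Finally, $n=O(d^{5/2}\Lambda\log^2(d/\varepsilon))$. ∎

### A.5. Proof of Corollary 1

Put $\xi=\varepsilon/4$, $\kappa=\xi/(10D^2)$ and $r^*=\max_z\Delta(z)$.

*Separation.* Let $x\notin K$ with $|x|\le2D$. The gauge $h$ of $K$ about the origin is $1$-Lipschitz. Draw $g\sim N(x,s^2I)$ and put $a=\nabla h(g)$. By Lemma 4, small enough $s$ and $\delta$ ensure $|g-x|\le\kappa$ and $|\hat a(g)-a|\le\kappa$, except with any prescribed probability $\zeta$. The cost is $O(d\log(dD/(\xi\zeta)))$ queries.

By (1), we have $|a|\ge1/D$, $a\cdot x\ge1-2\kappa$, and $a\cdot y\le1$ on $K$. Hence $|\hat a|\ge1/(2D)$, and $\hat a\cdot(y-x)\le5D\kappa$ on $K$. The unit vector $c=\hat a/|\hat a|$ therefore satisfies
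$$c\cdot(y-x)\le\xi\qquad(y\in K). \tag{8}$$

*Search at a fixed radius $R\le D$.* Run the central-cut ellipsoid method from $B(0,D)$. If the current center $z$ has $|z|>D$, cut in the direction $z$. Otherwise apply Algorithm 1 to $(z,R)$ with $\rho=1-\xi/D$, repeating it to reduce the error probability.

If no witness appears, return $z$, whose depth exceeds $R-\xi$. If a witness $x$ appears, compute $c$ as above. For any $y$ of depth at least $R+\xi$, applying (8) to $y+(R+\xi)c$ gives
$$c\cdot y\le c\cdot x-R\le c\cdot z.$$
Cut with this inequality.

If $r^*\ge R+2\xi$, a ball of radius $\xi$ survives all cuts. Each cut multiplies the volume of the ellipsoid by at most $e^{-1/(2d+2)}$ [15]. So $O(d^2\log(D/\xi))$ iterations either return a point of depth above $R-\xi$, or show that $r^*<R+2\xi$.

Bisecting $R\in[0,D]$ down to length $\xi$ gives a point of depth at least $r^*-4\xi$. Return the origin if no search succeeds. There are polynomially many subroutine calls, so logarithmic overhead makes all of them correct with probability at least $2/3$. ∎

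## Appendix B. Bounding the Cost of Other Tests

### B.1. A Hidden Facet

**Lemma 5.** *Let $P$ be a polyhedron given by at most $m-1$ inequalities, and let $H=\{x:\theta\cdot x\le b\}$. Both may be random. Suppose the origin always has depth at least $1$ in $P$, and has depth at most $\rho$ in $P\cap H$ with probability at least $1-\zeta$. Consider any $\rho$-test with $z=0$ and $R=1$, run on the linear model for $P$ described below. It queries a point of $P\setminus H$ with probability at least $1/3-\zeta$. This holds for depth in any norm.*

*Proof.* Write $P=\{x:f_i(x)\le0\text{ for all }i\}$ with $f_i$ affine. The model for $P$ has target logit $0$ and competing logits $f_i$. For $P\cap H$, add a class with logit $\lambda(\theta\cdot x-b)$, where $\lambda>0$, and let it lose all ties. The two labels at $x$ differ exactly when
$$\lambda(\theta\cdot x-b)>\max\{0,\max_if_i(x)\}.$$
Run the test on both models with the same random choices. Its answers differ with probability at least $1/3-\zeta$, and in that case the run on $P$ queries such a point. As $\lambda\downarrow0$, the set of these points decreases to $P\setminus H$. A run has finitely many queries, so continuity of probability gives the claim. ∎

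We also use a theorem of Böröczky and Wintsche [16]. For $d\ge4$, the sphere $S^{d-1}$ can be covered by caps of any given acute angular radius, with no point covered more than $400d\ln d$ times.

For finite $m>2400d^2$, put $M=m/(2400d^2)$ and define $s\in(0,1)$ by $1-s^2=M^{-1/k}$. By (4), the covering by caps of angular radius $\arccos s$ has at most $400d\ln d/C(s)\le m/2$ members. Their centers $u_i$ satisfy
$$\max_i u_i\cdot x\ge s|x|\qquad\text{for all }x. \tag{9}$$

### B.2. Proof of Theorem 2

If $m\le2400d^2$, the claimed bound is below $1$ by (3). For larger finite $m$, let
$$P=\{x:u_i\cdot x\le1\text{ for all }i\},\qquad H=\{x:\theta\cdot x\le\rho\},\qquad\theta\sim\sigma.$$
By (9), $P\subseteq B(0,1/s)$. So any fixed point lies in $P\setminus H$ with probability at most
$$C(\rho s)\le\tfrac12(1-\rho^2s^2)^k=\frac1{2\Lambda(\rho,M)}.$$
The run on $P$ is independent of $\theta$. By Lemma 5 and (3), the number of queries is at least $\frac23\Lambda(\rho,M)\ge\Lambda(\rho,m)/(3600d^2)$. The case $m=\infty$ follows by letting $m$ grow. ∎

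### B.3. Proof of Theorem 3

Normalize to $z=0$ and $R=1$.

**(a)** Put $m'=9\sqrt d\,m$ and choose $t\in(0,1)$ with
$$\Big(\frac{1-t^2}{1-\rho^2t^2}\Big)^k=\frac1{m'}.$$
Solving for $t$ gives $(1-\rho^2t^2)^{-k}=\Gamma(\rho,m')$. By (4), $mC(t)\le C(\rho t)/6$. Sample
$$N=\lceil1.2/C(\rho t)\rceil\le2/C(\rho t)\le6\sqrt d\,\Gamma(\rho,m')$$
points on the sphere of radius $1/t$.

If $\Delta(0)\ge1$, some sample lies outside $K$ with probability at most $NmC(t)\le1/3$. If $\Delta(0)\le\rho$, then $K$ misses a halfspace $\{\theta\cdot x>\rho\}$ with $|\theta|=1$. All samples then lie in $K$ with probability at most $e^{-1.2}<1/3$.

**(b) and (c)** Here the distant facets are placed so as to screen the nearby one. Suppose that vectors $u_i'\perp e_1$ of norm at most $1$ satisfy (9) on $e_1^\perp$ for some $s>0$. Let
$$P=\big\{x:(\rho e_1+\sqrt{1-\rho^2}\,u_i')\cdot x\le1\text{ for all }i\big\},\qquad H=\{x:x_1\le\rho\}.$$
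Then $B(0,1)\subseteq P$.

A point $x\in P\setminus H$ has $x_1>\rho$, and hence $u_i'\cdot x\le\sqrt{1-\rho^2}$ for every $i$. Its component orthogonal to $e_1$ therefore has norm at most $\sqrt{1-\rho^2}/s$. So its angle $\alpha$ with $e_1$ is acute and satisfies
$$\sin^2\alpha\le\frac{1-\rho^2}{1-\rho^2+\rho^2s^2}.$$

Apply one uniformly random rotation to both $P$ and $H$. The queries of a nonadaptive test are independent of this rotation. By (4) and Lemma 5, their number is at least
$$\frac23\Big(1+\frac{\rho^2s^2}{1-\rho^2}\Big)^k.$$
For (b), take the projections onto $e_1^\perp$ of the vectors in (9). The bound becomes $\frac23\Gamma(\rho,M)$. For (c), take $\pm e_2,\dots,\pm e_d$, for which $s^2=1/(d-1)$. ∎

### B.4. Proof of Theorem 4

Let $p'$ be the conjugate exponent of $p$, and let $L$ be the largest power of two not exceeding $d$. We work in $\mathbb R^L$ and leave the remaining coordinates unconstrained. The hyperplane $\theta\cdot x=b$ lies at $\ell_p$ distance $b/\|\theta\|_{p'}$ from the origin.

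*Case $p>2$.* Let $P=[-1,1]^L$, which contains the unit $\ell_p$ ball. Put $\gamma=\frac12(\frac1{p'}-\frac12)>0$ and $b=L^{1/2+\gamma}$, and let $\theta$ be a uniform sign vector. The hidden hyperplane is at distance $L^{-\gamma}$. For fixed $x\in P$, Hoeffding's inequality gives
$$\mathbb P(\theta\cdot x>b)\le e^{-L^{2\gamma}/2}\le e^{1-L^\gamma}.$$

*Case $1<p<2$.* Let $U$ be an $L\times L$ Hadamard matrix with entries $\pm1$, and let
$$P=\{x:\|x\|_\infty\le1,\ \|Ux\|_\infty\le L^{1/p'}\}.$$
This uses $4L$ inequalities. By Hölder's inequality, $P$ contains the unit $\ell_p$ ball. Every $x\in P$ satisfies $|x|^2=|Ux|^2/L\le L^{2/p'}$.

Let the coordinates of $\theta$ be independent. Each is a uniform sign with probability $L^{-2/p'}$, and is zero otherwise. Put
$$\nu=L^{1-2/p'},\qquad\gamma=\frac{1-2/p'}{2p'}>0,\qquad b=L^\gamma.$$
By Chebyshev's inequality, $\theta$ has at least $\nu/2$ nonzero coordinates with probability at least $1-4/\nu$. In that case the hidden hyperplane is at distance at most $b/(\nu/2)^{1/p'}\le2L^{-\gamma}$.

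For $x\in P$, the bound $\cosh x_i\le1+x_i^2$ gives
$$\mathbb Ee^{\theta\cdot x}\le\exp\big(L^{-2/p'}|x|^2\big)\le e.$$
Hence $\mathbb P(\theta\cdot x>b)\le e^{1-L^\gamma}$ in this case too.

In both cases $P$ is fixed, so the run on $P$ is independent of $\theta$. Take any $0<c<\gamma$. For large $d$ we have $2L^{-\gamma}\le d^{-c}$, and Lemma 5 applies with $\zeta\le1/6$. The test therefore needs at least $\frac16e^{L^\gamma-1}\ge\exp(d^c)$ queries. ∎
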